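# Nonclassical light versus arbitrarily bright coherent states for learning linear optical circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the training data that nonclassical light can save when a lossless $M$-mode linear optical circuit is promised to lie in a known class. The comparison is with adaptive learners using coherent states of unlimited energy, for which $M$ training states always suffice. We construct a class that is learned, to a suitably small error, from one use of the circuit on an entangled state of very large energy, although $M-1$ coherent states fail. For classification, modest energy gives a nearly maximal gap: we construct two classes that are distinguished by one use with $O(M\log M)$ photons, but require $\Omega(M/\log^2M)$ coherent states. For learning in Hilbert–Schmidt distance at polynomial energy, we find the largest possible gap. Every class learned from a constant number of uses at polynomial energy is learned from $O(\sqrt{M\log M})$ coherent states, with error larger by a constant factor. A class of perturbed linear optical juntas, learned from two uses, requires $\Omega(\sqrt{M\log M})$ coherent states.

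## I. Introduction

A linear optical circuit is usually calibrated with laser light. A bright pulse reveals the action of the transfer matrix on one vector, as accurately as desired, so $M$ pulses determine an $M$-mode circuit. Volkoff and Sornborger [1] studied this task as supervised learning. They identified $T=M$ as the training set size at which their empirical risk becomes faithful, and $T=k$ as the corresponding size for linear optical $k$-juntas, which act nontrivially on only $k$ modes. They also anticipated that nonclassical training states and an entangled memory would lower the sample complexity, because such states are more sensitive to phase shifts at a given energy.

An advantage that comes from sensitivity alone disappears when the laser is made brighter. We ask how large an advantage can remain when the coherent states have unlimited energy.

Earlier work does not answer this question. The no-free-lunch theorems of Ref. [2] show that entanglement reduces the number of distinct training states, but each state is reused many times. Fanizza et al. [3] learn a general Gaussian unitary from $2M+2$ uses at high energy and ask for matching lower bounds. Exponential advantages over coherent probes are known for random displacement channels [4,5], where brightness does not suppress vacuum noise. In our setting the coherent learner is effectively noiseless and has access to exact matrix–vector products. Childs, Hung and Li [6] found exponential quantum speedups over such products. Those speedups rest on the quantum equivalence of left and right multiplication, and they use an abstract oracle with no energy cost.

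We show that the threshold $T=M$ can drop to a single use of the circuit. Theorem 1 does this for learning a specially constructed class, at very small error and very large energy. Theorem 2 gives a nearly maximal gap for classification with $O(\log M)$ photons per mode. It follows from a general encoding (Lemma 3) that turns a list of phases into a circuit. Theorems 3 and 4 show that, for learning at polynomial energy and up to a constant factor in the error, a constant number of uses is worth $\Theta(\sqrt{M\log M})$ coherent states in the worst case.

We borrow the hidden linear structure problem of de Beaudrap, Cleve and Watrous [7], the Forrelation problem [8], and the cheat sheet idea of Ref. [9]. Lemma 3 is in the spirit of query-to-communication lifting [10], and it uses Gaussian smoothing and conditioning as in Refs. [11,12]. The square root in Theorem 3 is suggested by Amsel et al. [13]. They approximate a matrix from a finite family $\mathcal F$ using $\tilde O(\sqrt{\log|\mathcal F|})$ products with the matrix and its transpose.

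We identify a circuit $U_G$ with its transfer matrix $G\in U(M)$, so that $U_G|\alpha\rangle=|G\alpha\rangle$. Here $|\alpha\rangle=D(\alpha)|0\rangle$ is the coherent state with amplitude $\alpha\in\mathbb C^M$ and energy $\|\alpha\|^2$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ is the Hilbert–Schmidt norm. Up to a factor $\sqrt2$, the latter is the distance used in Ref. [1] to judge a learned circuit. We write $\mathbb T=\mathbb R/2\pi\mathbb Z$, and logarithms are natural.

## II. Coherent and nonclassical learners

**Definition 1.** A *learner with $T$ training states* applies $U_G$ a total of $T$ times, interleaved with arbitrary operations on the modes and a quantum memory. It has *energy $E$* on a class $\mathcal C\subset U(M)$ if, for each $G\in\mathcal C$, the expected total number of photons entering the circuit is at most $E$. It is *coherent* if each input is a coherent state chosen using classical randomness and earlier measurement outcomes. It *$\epsilon$-learns* $\mathcal C$ if, for each $G\in\mathcal C$, its output $\hat G\in U(M)$ satisfies $\|\hat G-G\|_2\le\epsilon$ with probability at least $2/3$.

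A coherent learner may store its outputs and measure them jointly, and its energy is never restricted. It can be simulated by a *query algorithm*, which adaptively submits $T$ vectors $\alpha$ and receives $G\alpha$ exactly. We prove our lower bounds for query algorithms. They therefore also hold when each coherent training state can be reused without limit, as in Ref. [1].

Against a fixed distribution of targets, we may assume that a query algorithm is deterministic and makes orthonormal queries. If $G$ is Haar distributed, then conditionally on the answers it is uniform on the unitaries consistent with them. This follows from invariance, by induction on the queries. If $G$ instead has a density relative to Haar measure, the likelihood ratio of the answers is the average of that density over the consistent unitaries.

Our nonclassical training states have the form
$$|\Psi\rangle=n^{-1/2}\sum_{u=1}^n|u\rangle|\alpha_u\rangle ,\tag{1}$$
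where the first register stays in memory. For $\vartheta\in\mathbb T^n$, write $|\vartheta\rangle=n^{-1/2}\sum_ue^{i\vartheta_u}|u\rangle$.

**Lemma 1.** *Let $\theta_u(G)=\operatorname{Im}\alpha_u^\dagger G\alpha_u$. Apply $U_G$ to (1), followed by $D(-\alpha_u)$ controlled on $u$. For every $\vartheta$, the squared distance of the result from $|\vartheta\rangle|0\rangle$ is at most*
$$\frac2n\sum_u\left(|e^{i\theta_u(G)}-e^{i\vartheta_u}|^2+\|(G-I)\alpha_u\|^2\right).$$

*Proof.* Use $D(-\alpha_u)|G\alpha_u\rangle=e^{i\theta_u(G)}|(G-I)\alpha_u\rangle$ and $\||\beta\rangle-|0\rangle\|\le\|\beta\|$. ∎

The next lemma is a phase version of the algorithm of Ref. [7].

**Lemma 2.** *Let $p$ be prime, $r\in\{1,2\}$ and $\kappa\in\mathbb F_p^r$. For a uniformly random $h:\mathbb F_p^r\to\mathbb T$, put*
$$\vartheta_{a,b}=h(b+a\kappa),\qquad(a,b)\in\mathbb F_p\times\mathbb F_p^r.\tag{2}$$
*A fixed measurement on $r$ copies of $|\vartheta\rangle$ returns $\kappa$ with probability $1-O(1/p)$, on average over $h$.*

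*Proof.* Measuring in the Fourier basis gives $(\kappa\cdot\beta,\beta)$ with probability $|f(\beta)|^2$, where $f(\beta)=p^{-r}\sum_be^{ih(b)-2\pi i\beta\cdot b/p}$. The outcomes determine $\kappa$ unless the $r$ sampled vectors $\beta$ are linearly dependent. For $r=1$, use $\mathbb E|f(0)|^2=1/p$. For $r=2$, there are $O(p^3)$ dependent pairs and $\mathbb E|f(\beta)|^4\le2p^{-4}$. ∎

## III. Learning from one training state

Our first class consists of circuits whose very fine features encode their own coarse description. A state of the form (1) reads the code. A coherent learner that leaves even one direction unprobed learns almost nothing from it.

**Theorem 1.** *For every $M\ge2$ and $\eta\in(0,1/3)$ there are $\epsilon>0$ and $\mathcal C\subset U(M)$ with the following properties.*

*(a) A learner with one training state of finite energy has error at most $\epsilon$ with probability at least $1-\eta$, for every $G\in\mathcal C$.*

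*(b) For every coherent learner with $M-1$ training states, there is a $G\in\mathcal C$ on which it achieves error at most $\epsilon/\eta$ with probability at most $\eta$.*

*Proof.* We fix parameters $\zeta,L,p,\Lambda,\delta$, in that order. The symbol $C_M$ denotes constants that depend only on $M$.

*Circles.* Let $\mathcal B=\{G\in U(M):\|G-I\|_2\le\delta\}$, and let $\mu$ be Haar measure conditioned on $\mathcal B$. A cubic grid in $\mathbb C^{M\times M}$ cuts $\mathcal B$ into cells $\mathcal B_1,\dots,\mathcal B_K$ of diameter at most $\epsilon:=\zeta\delta$. Allowing empty cells, $K$ depends only on $M$ and $\zeta$.

After $M-1$ queries, let $v$ be a unit vector orthogonal to all of them. The consistent unitaries form a circle $G_t=G_0\exp(itvv^\dagger)$, $|t|\le\pi$, with $\|G_t-G_0\|_2=|e^{it}-1|$. If the circle meets $\mathcal B$, choose $G_0\in\mathcal B$. Then $G_t\in\mathcal B$ implies $|t|\le\pi\delta$, and $|t|\le\delta$ implies $\|G_t-I\|_2\le2\delta$.

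The ball of radius $2\delta$ has at most $C_M$ times the volume of $\mathcal B$. Hence the Haar probability that the circle meets $\mathcal B$ is at most $C_M\operatorname{Haar}(\mathcal B)/\delta$. For a bounded $f$ supported on $\mathcal B$ and an event $\mathcal E$ determined by the answers, it follows that
$$|\mathbb E_\mu[f1_{\mathcal E}]|\le C_M\sup\frac1\delta\left|\int f(G_t)\,dt\right|,\tag{3}$$
where the supremum is over the circles that the algorithm can produce. The output $\hat G$ is constant on each circle, so (3) gives
$$\mu\left(\|\hat G-G\|_2\le2\epsilon/\eta\right)\le C_M\zeta/\eta\le\eta/4,\tag{4}$$
once $\zeta$ is small enough.

*The code.* Choose a prime $p>\max(K,M)$, put $n=p^2$, and choose disjoint sets $I_1,\dots,I_K\subset\mathbb F_p$ of size $\lfloor p/K\rfloor$. Draw $\vartheta$ as in (2), with $r=1$ and $\kappa$ uniform in $I_c$. Add independent noise $\xi_u$ from the Fejér distribution, for which $\mathbb Ee^{ij\xi_u}=\max(0,1-|j|/L)$. Let $\varphi_c$ be the density of $\vartheta+\xi$ relative to the uniform measure on $\mathbb T^n$. It is a trigonometric polynomial of degree less than $L$ in each variable.

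Let $w\in\mathbb Z^n$ have $j\ge1$ nonzero entries. The average of $e^{iw\cdot\vartheta}$ over $h$ vanishes unless a fixed point of the support shares its value of $b+a\kappa$ with another point of the support. This happens for fewer than $j$ values of $\kappa$. Thus
$$|\hat\varphi_c(w)|\le\frac{j(1-1/L)^j}{\lfloor p/K\rfloor}\le\frac L{\lfloor p/K\rfloor}.\tag{5}$$

Choose unit vectors $x_1,\dots,x_n\in\mathbb C^M$, any $M$ of which are linearly independent. Set $\alpha_u=(\Lambda^u/\delta)^{1/2}x_u$, and define a measure on $\mathcal B$ by
$$d\nu=\sum_c1_{\mathcal B_c}(G)\,\varphi_c(\theta(G))\,d\mu .$$

*Equidistribution.* Call $u$ *exceptional* for a unit vector $v$ if $|x_u^\dagger v|^2<\lambda$. By compactness, we can choose $\lambda>0$ so that every $v$ has at most $M-1$ exceptional indices, and some $v_0$ has none.

On a circle meeting $\mathcal B$, for $|t|\le\pi\delta$ and $\|w\|_\infty\le L$,
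$$w\cdot\theta(G_t)=w\cdot\theta(G_0)+\frac t\delta\,\omega(w)+O(nL\Lambda^n\delta),\qquad\omega(w)=\sum_uw_u\Lambda^u|x_u^\dagger v|^2 .$$
Call such an integer vector $w$ *resonant* if $|\omega(w)|<\lambda\Lambda/4$. A cell is cut out by a ball and $4M^2$ half-spaces, so it meets the circle in $O(M^2)$ arcs. Integrating over each arc shows that every nonresonant $w$ satisfies
$$\frac1\delta\left|\int1_{\mathcal B_c}(G_t)e^{iw\cdot\theta(G_t)}dt\right|\le\gamma:=C_M\left(\frac1{\lambda\Lambda}+nL\Lambda^n\delta\right).\tag{6}$$

Take $\Lambda\ge8L/\lambda$. Suppose $w\ne w'$ agree on the exceptional indices, and let $u$ be the largest index at which they differ. Then
$$|\omega(w)-\omega(w')|\ge\Lambda^u(\lambda-4L/\Lambda)\ge\lambda\Lambda/2,$$
so they are not both resonant. There are therefore at most $(2L+1)^{M-1}$ resonant vectors, a bound independent of $p$. For $v=v_0$, only $w=0$ is resonant.

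*The coherent learner.* Let $\mathcal E_c$ be the event that $\hat G$ lies within $\epsilon/\eta$ of $\mathcal B_c$. Expand $\varphi_c-1$ in a Fourier series and apply (3). Using (5) for the resonant terms and (6) for the others,
$$\sum_c|(\nu-\mu)(\mathcal B_c\cap\mathcal E_c)|\le C_MK\left[\frac{(2L+1)^{M-1}L}{\lfloor p/K\rfloor}+(2L+1)^n\gamma\right].$$
For any $L$, this is at most $\eta/4$ if we take $p$ large, then $\Lambda$ large, then $\delta$ small. Together with (4), it gives
$$\nu\left(\|\hat G-G\|_2\le\epsilon/\eta\right)\le\eta/2.\tag{7}$$

*The nonclassical learner.* The learner applies Lemmas 1 and 2, and outputs a point of $\mathcal B_c$ if it finds $\kappa\in I_c$. Let $e_c(\theta)$ be the probability that the measurement of $|\theta\rangle$ does not return an element of $I_c$. Since $\mathbb E|e^{i\xi_u}-1|^2=2/L$, Lemma 2 gives $\int\varphi_ce_c=O(L^{-1/2}+p^{-1})$.

Both $\varphi_c$ and $\varphi_ce_c$ have degree at most $L$ in each variable, and their Fourier coefficients have modulus at most 1. Apply (3) and (6) to the algorithm that queries a basis of $v_0^\perp$. This shows that $|\nu(\mathcal B)-1|\le C_MK(2L+1)^n\gamma$. It also bounds the $\nu$-integral of the learner's failure probability by
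$$O(L^{-1/2}+p^{-1})+C_MK(2L+1)^n\gamma+O(\sqrt{\Lambda^n\delta}),$$
where the last term comes from Lemma 1. Choose the parameters so that this is at most $\eta/4$ and $\nu(\mathcal B)\ge3/4$.

Let $\mathcal C$ be the set of $G\in\mathcal B$ on which the learner fails with probability at most $\eta$. Then (a) holds, and Markov's inequality gives $\nu(\mathcal C)\ge1/2$. Conditioning (7) on $\mathcal C$ proves (b). ∎

## IV. Encoding phases at polynomial energy

The preceding proof separates the branches of (1) by giving them very different energies. We now give them comparable energies and separate them by their directions. In this section $m$ is large, and all estimates are uniform in the encoded phases and in the query algorithm.

Consider $n\le m^2$ pairs $x_u,y_u\in\mathbb R^m$ of vectors of norm at most 2. For $w\in\mathbb R^n$, put $F_w=\sum_uw_uy_ux_u^{\mathsf T}$. For a subspace $S\subset\mathbb R^m$, let $P$ be the projector onto $S^\perp$, and define a symmetric matrix $\Gamma_S$ by
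$$w^{\mathsf T}\Gamma_Sw=\|PF_wP\|_2^2 .$$

**Definition 2.** The family of pairs is *$(s,d)$-spread* if $\Gamma_{\{0\}}\succeq I/16$ and, whenever $\dim S\le s$, at most $d$ eigenvalues of $\Gamma_S$ lie below $1/16$.

By eigenvalue interlacing, subfamilies inherit this property.

**Lemma 3.** *Fix a family with $\Gamma_{\{0\}}\succeq I/16$. Let $m^{-1/10}\le\tau\le1$, $\sigma^2=256\log m$, $E=\sigma^2m/\tau^2$ and $\alpha_u=\sqrt{E/2}\,(x_u,y_u)$. For each $\vartheta\in\mathbb T^n$ there is a distribution $\mu_\vartheta$ on $U(2m)$ with the following properties.*

*(a) With probability $1-o(1)$, we have $\|G-I\|=O(\tau/\sqrt E)$ and, for all $u$, both*
$$\operatorname{Im}\alpha_u^\dagger G\alpha_u\quad\text{and}\quad E\operatorname{Im}\,(0,y_u)^{\mathsf T}G(x_u,0)$$
*equal $\vartheta_u-\xi_u+O(\tau^2)$ modulo $2\pi$. The random variables $\xi_u$ satisfy $\mathbb Ee^{t\xi_u}\le2e^{t^2\tau^2/2}$ for all real $t$.*

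*(b) If the family is $(60T,d)$-spread, a randomized simulator answers $T$ adaptive queries after reading only $O(d\tau^{-2}\log m)$ entries of $\vartheta$. Its answers are within $o(1)$ in total variation of the answers given by $G\sim\mu_\vartheta$.*

*Proof.* We repeatedly use a smoothing estimate. A Gaussian of variance at least $8\log m$, reduced modulo $2\pi$, has density between $1-3m^{-4}$ and $1+3m^{-4}$ relative to the uniform measure. This follows from its Fourier series and holds for any mean. Now suppose each coordinate of a $j$-dimensional Gaussian has variance at least $8\log m$ given the others. Summing over one coordinate at a time shows that its reduction has density between $(1-3m^{-4})^j$ and $(1+3m^{-4})^j$.

*Construction.* Let $A$ be an $m\times m$ matrix of independent standard real Gaussians, let $\xi\sim N(0,\tau^2I_n)$ be independent of $A$, and put
$$\phi_u=\sigma y_u^{\mathsf T}Ax_u+\xi_u .$$
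Given $Av$ and $A^{\mathsf T}v$ for all $v\in S$, only $PAP$ remains random. The conditional covariance of $\phi$ is therefore
$$\Sigma_S=\sigma^2\Gamma_S+\tau^2I.\tag{8}$$
In particular, $\Sigma_{\{0\}}\succeq(16\log m)I$.

Condition $(A,\xi)$ on $\phi\equiv\vartheta\pmod{2\pi}$. Explicitly, draw $\phi$ from $\vartheta+2\pi\mathbb Z^n$ with weights proportional to its Gaussian density, and then draw $(A,\xi)$ given $\phi$. Independently draw $W\in U(2m)$ with density proportional to $\exp(-m^6\|W-I\|)$. Define $\mu_\vartheta$ as the law of
$$G=We^{iH},\qquad H=\frac\sigma E\begin{pmatrix}0&A^{\mathsf T}\\A&0\end{pmatrix}.$$

*Part (a).* Let $\ell$ be a linear functional of $(A,\xi)$ with variance $V$ before conditioning. Tilting a Gaussian by $e^\ell$ only shifts its mean. Hence $\mathbb E[e^\ell\mid\phi\equiv\vartheta]$ is $e^{V/2}$ times a ratio of two reduced Gaussian densities. By the smoothing estimate, it is at most $2e^{V/2}$.

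This proves the bound on $\xi_u$. Applied to multiples of $y^{\mathsf T}Ax$, with $x,y$ in a $1/4$-net of the sphere, it also gives $\|A\|=O(\sqrt m)$ with probability $1-o(1)$. On that event $\|H\|=O(\tau/\sqrt E)=o(m^{-1/2})$.

A ball of radius $m^{-3}/2$ in $U(2m)$ has Haar measure $e^{-O(m^2\log m)}$. It follows that $\|W-I\|\le m^{-3}\le\tau^2/E$ with probability $1-o(1)$. Thus $\|G-I-iH\|=O(\tau^2/E)$, which gives (a).

*Part (b): reduction to products with $A$.* Fix $H$ with $\|H\|\le m^{-1/2}$. For orthonormal queries $a_t$, the true answers are $Wb_t$ with $b_t=e^{iH}a_t$. Instead, apply the degree-15 Taylor polynomial of $e^{iH}$ to the $a_t$, orthonormalize the results in order to obtain $b_t'$, and answer $Wb_t'$.

The polynomial is within $m^{-8}$ of $e^{iH}$ in operator norm. Each new vector consequently has a projection of norm $O(m^{-8})$ onto the span of the earlier ones, and $\|b_t'-b_t\|=O(m^{-8})$. The matrices $B,B'$ with these columns satisfy $\|B-B'\|=O(m^{-7})$. Let $R$ be the unitary polar factor of
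$$BB'^\dagger+(I-BB^\dagger)(I-B'B'^\dagger).$$
Then $RB'=B$ and $\|R-I\|=O(m^{-7})$.

Both procedures are query algorithms for $W$. If $W$ were Haar distributed, both would produce a uniformly random orthonormal frame $Z$ of answers. Their actual densities at $Z$ are the averages of the density of $W$ over $\{WB=Z\}$ and $\{WB'=Z\}$, respectively. The map $W\mapsto WR$ carries the first set onto the second and changes the density by a factor $e^{O(1/m)}$. The two answer distributions are therefore within $o(1)$.

The modified procedure needs only the products $Av$ and $A^{\mathsf T}v$ for $60T$ adaptively chosen real vectors $v$. It remains to simulate these.

*Part (b): simulation of the products.* Put
$$J(S)=\{u:(\Sigma_S^{-1})_{uu}>1/(8\log m)\}.$$
The variance of $\phi_u$, given the products on $S$ and all other coordinates of $\phi$, is $1/(\Sigma_S^{-1})_{uu}$. Hence $J(S)$ increases with $S$, and $J(\{0\})$ is empty. For $\dim S\le60T$, Definition 2 and (8) give
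$$\Sigma_S^{-1}\preceq(16\log m)^{-1}I+\tau^{-2}\Pi,$$
where $\Pi$ is a projector of rank at most $d$. Every $u\in J(S)$ has $\Pi_{uu}>\tau^2/(16\log m)$, so $|J(S)|\le16d\tau^{-2}\log m$.

Let $S_t$ be the span of the first $t$ real vectors, and let $J_t=J(S_t)$. On receiving $v_t$, the simulator takes three steps.

1. It reads $\vartheta_u$ for $u\in J_t\setminus J_{t-1}$.
2. It samples these $\phi_u$ from the original Gaussian law, conditioned on everything sampled so far and on their congruence to the values just read.
3. It samples $Av_t$ and $A^{\mathsf T}v_t$ from the original Gaussian law, conditioned on everything sampled so far.

Compare this with revealing the same variables in the true experiment. At any stage, let $q$ be the conditional density at $\vartheta$ of all unrevealed coordinates of $\phi$ modulo $2\pi$, under the original Gaussian law. Let $q_t$ be the corresponding density for the block $J_t\setminus J_{t-1}$ alone, just before it is revealed.

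By Bayes' rule, the ratio of the true transition probability to the simulated one is $q_tq_{\rm after}/q_{\rm before}$ in step 2, and $q_{\rm after}/q_{\rm before}$ in step 3. The likelihood ratio of the whole history is thus
$$\frac{q_{\rm final}}{q_{\rm initial}}\prod_tq_t .$$
The indices in $q_t$ lie outside $J_{t-1}$, and only the products on $S_{t-1}$ are known at that stage. The smoothing estimate therefore applies to $q_t$, and likewise to $q_{\rm initial}$ and $q_{\rm final}$. Every index occurs once in the numerator and once in the denominator. The ratio is $1+O(m^{-2})$, which proves (b). ∎

We need two spread families. In the first, a coherent pulse can read $m$ phases at once. In the second, the simulator needs only $O(\tau^{-2}\log m)$ phases per pulse.

**Lemma 4.** *(a) The $m^2$ pairs of standard basis vectors are $(s,2sm)$-spread for every $s$.*

*(b) There is an integer $C$ such that, for large $m$, some family of $\Omega(m^2)$ pairs is $(s,Cs)$-spread for every $1\le s\le m/(C\log m)$.*

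*Proof.* In (a), $\Gamma_S=P\otimes P$ is a projector whose kernel has dimension at most $2sm$.

For (b), draw $n_0=\lfloor m^2/256\rfloor$ pairs with all vectors independent and distributed as $N(0,I/m)$. We use the standard Gaussian bounds on singular values and on Lipschitz functions [14]. With probability $1-o(1)$, all norms are $1+o(1)$ and
$$\Big\|\sum_ux_ux_u^{\mathsf T}\Big\|\le\frac m{128},\qquad\Big\|\sum_{u\in J}x_ux_u^{\mathsf T}\Big\|\le25\quad\text{whenever }|J|\le\frac m{\log m}.\tag{9}$$
For the second bound, each of at most $e^{2m}$ maximal sets $J$ fails with probability at most $e^{-9m/2}$. Fix such vectors $x_u$.

Put $d=Cs$. Call $w$ *flat* if $\|w\|\le1$ and $\|w\|_\infty^2\le1/d$, and define the seminorm
$$N(Z)=\sup_{w\text{ flat}}\sum_uw_u\,y_u^{\mathsf T}Zx_u .$$
Let $\|Z\|_2=1$. Cauchy–Schwarz and (9) give $\mathbb E_yN(Z)\le1/\sqrt{128}$. For flat $w$, the vector $(w_u^2)$ is a convex combination of vectors $1_J/d$ with $|J|\le d$. Hence $\sum_uw_u^2\|Zx_u\|^2\le25/d$, and $N(Z)$ is a $5/\sqrt{dm}$-Lipschitz function of the standard Gaussians $\sqrt m\,y_u$. Thus $\Pr[N(Z)>1/8]\le e^{-cdm}$ for an absolute constant $c>0$.

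The matrices of rank at most $2s$ with $\|Z\|_2=1$ have a $1/4$-net of size at most $36^{2s(2m+1)}$ [15, Lemma 3.1]. For large $C$, with probability $1-o(1)$ we have $N\le1/8$ on the net, simultaneously for all allowed $s$. The difference between a matrix and its nearest net point splits into two orthogonal matrices of rank at most $2s$. Therefore $\sup N\le1/8+(\sqrt2/4)\sup N$, and so $\sup N\le1/4$.

The matrix $F_w-PF_wP$ has rank at most $2s$ and is orthogonal to $PF_wP$. Taking $Z$ proportional to it gives
$$w^{\mathsf T}\Gamma_Sw\ge\|F_w\|_2^2-1/16\qquad(w\text{ flat},\ \dim S\le s).\tag{10}$$

Next consider $\Gamma=\Gamma_{\{0\}}$. Its diagonal entries are $1+o(1)$, and its off-diagonal entries have mean square $m^{-2}$ before conditioning. By Markov's inequality, we can also arrange that $\operatorname{tr}\Gamma^2\le1.1n_0$. Let $\Gamma'$ be obtained by capping the eigenvalues of $\Gamma$ at 1. Then
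$$\operatorname{tr}\Gamma'\ge\operatorname{tr}\Gamma-\tfrac14\operatorname{tr}\Gamma^2\ge n_0/2 .$$

By the restricted invertibility theorem [16], an $n_0\times n_0$ matrix $0\preceq\Gamma'\preceq I$ has a principal submatrix of order at least $\lfloor\operatorname{tr}\Gamma'/4\rfloor$ whose least eigenvalue is at least $\operatorname{tr}\Gamma'/(4n_0)$. Keep only the corresponding pairs. For them, $\|F_w\|_2^2\ge\|w\|^2/8$, so (10) is at least $1/16$ for every flat unit vector.

Every $d$-dimensional subspace contains a flat unit vector. Indeed, an extreme point of its intersection with the cube has at least $d$ coordinates equal to $\pm1$, and we can normalize that point. Hence $\Gamma_S$ has fewer than $d$ eigenvalues below $1/16$. ∎

## V. Classification and learning bounds

Lemmas 3 and 4 transfer query lower bounds to optics. We apply them first to a binary test of a circuit.

**Theorem 2.** *For all large $M$ there are disjoint classes $\mathcal C_0,\mathcal C_1\subset U(M)$ with the following properties. One training state of energy $O(M\log M)$ identifies the class of every $G\in\mathcal C_0\cup\mathcal C_1$ with probability at least $0.99$. Every coherent learner that does so with probability at least $2/3$ needs $\Omega(M/\log^2M)$ training states.*

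*Proof.* For $f,g:\{0,1\}^l\to\{\pm1\}$ and $N=2^l$, let
$$\Phi=N^{-3/2}\sum_{x,y}f(x)(-1)^{x\cdot y}g(y).$$
Aaronson and Ambainis [8] proved that distinguishing $\Phi\ge3/5$ from $|\Phi|\le1/100$ with bounded error requires $\Omega(\sqrt N/\log N)$ randomized queries.

Let $\vartheta\in\{0,\pi\}^{2N}$ list the phases of $f$ and $g$. Given $|\vartheta\rangle$, apply the Hadamard transform to the $f$ half, and measure the qubit that labels the halves in the $\pm$ basis. The outcome is $+$ with probability $(1+\Phi)/2$. A constant number $R$ of copies therefore decides the problem with error at most $10^{-5}$.

Put $m=\lfloor M/2R\rfloor$ and take $2N=\Theta(m^2)$ pairs from Lemma 4(b). Draw $G_1\sim\mu_\vartheta$ and let $G=G_1^{\oplus R}\oplus I$. Send a copy of (1) through each block. This is one use of $G$, with energy $O(\tau^{-2}M\log M)$.

By Lemmas 1 and 3(a), the mean error probability is at most $10^{-5}+O(R\tau)+o(1)$. Choose a constant $\tau$ for which this is at most $10^{-4}$. Let $\mathcal C_b$ be the set of circuits on which the test returns $b$ with probability at least $0.99$. For each promised pair $(f,g)$, Markov's inequality puts $G$ in the correct class with probability at least $0.99$.

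A coherent learner with $T$ training states makes at most $RT$ queries to $G_1$. We may assume $60RT\le m/(C\log m)$, since otherwise the bound already holds. Lemma 3(b) then gives an algorithm that reads $O(T\log M)$ values of $f$ and $g$ and succeeds with probability at least $0.66-o(1)$. Hence $T\log M=\Omega(M/\log M)$. ∎

A classifier needs to extract only one bit. A learner must extract a description of the circuit, and bounded energy limits how long that description can be. This forces a smaller gap.

**Theorem 3.** *Suppose $\mathcal C\subset U(M)$ is $\epsilon$-learned with $T\ge1$ training states and energy $E>0$, where $\epsilon>0$. Then a coherent learner using heterodyne detection $120\epsilon$-learns $\mathcal C$ with*
$$O\left(\sqrt{TM\log(2+TE/M)}\right)$$
*training states.*

*Proof.* We first count dimensions, as in Ref. [17]. Purify the learner. Before each use, project the circuit's input onto at most $N=\lceil100TE\rceil$ photons. If use $t$ has mean energy $E_t$, the final vector changes by at most $\sum_t\sqrt{E_t/N}\le1/10$.

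The truncated space has dimension $D_N=\binom{N+M}M$. The truncated final vector is a $T$-linear function of the restriction of $U_G$ to that space. It therefore lies in a fixed subspace of dimension at most $D_N^{2T}$.

For targets at pairwise distances greater than $2\epsilon$, the success events are disjoint. Each has weight at least $(\sqrt{2/3}-1/10)^2>1/2$ in its truncated vector. Taking the trace of the measurement over the subspace shows that there are at most $2D_N^{2T}$ such targets. So $\mathcal C$ has a $2\epsilon$-net $\mathcal F$ with
$$\log|\mathcal F|=O(TM\log(2+TE/M)).$$

Put $r=\lceil\sqrt{8\log(20|\mathcal F|)}\rceil$. If $2r>M$, measure all columns of $G$. Otherwise we use $5r$ queries, assuming for now that their answers are exact.

*Empirical risk minimization.* Query the columns of an $M\times r$ complex Gaussian matrix $X$ with entry variance $1/r$. Choose $V\in\mathcal F$ to minimize $\|(G-V)X\|_2$.

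For a matrix $\Delta$ with decreasing singular values $s_i$, put $t(\Delta)^2=\sum_{i>r}s_i^2$. We claim that
$$\Pr\left[\|\Delta X\|_2^2<t(\Delta)^2/2\right]\le e^{-r^2/8}.\tag{11}$$
Assume $t=t(\Delta)>0$, and put $w_i=\min(s_i^2,t^2/r)$ and $\bar w=\sum_iw_i$. Either the first $r$ weights are all capped or none of the remaining weights is. Hence $\bar w\ge t^2$ and $\sum_iw_i^2\le\bar w^2/r$.

Now $\|\Delta X\|_2^2\ge\sum_iw_ig_i$, where the $g_i$ are independent Gamma variables of shape $r$ and mean 1. They satisfy $\mathbb Ee^{-ag_i}\le e^{-a+a^2/2r}$ for $a\ge0$. Chernoff's bound with parameter $r^2/(2\bar w)$ proves (11).

Apply a union bound over $\mathcal F$, and Markov's inequality for the net point nearest to $G$. With probability at least $0.9$,
$$t(G-V)^2\le2\|(G-V)X\|_2^2\le160\epsilon^2 .$$

*The residual circuit.* The matrix $\Delta=V^\dagger G-I$ is normal and close to rank $r$. We learn it with the randomized range finder [18]. Query $\Delta X'$ for a standard complex Gaussian $M\times2r$ matrix $X'$. Let $\Pi$ project onto the span of the answers, and query $\Delta$ on a basis of that span.

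To bound the error, let $Z$ contain the first $r$ right singular vectors of $\Delta$, and put $Y=(Z^\dagger X')^+Z^\dagger$. Then
$$\Delta-\Delta X'Y=\Delta(I-ZZ^\dagger)(I-X'Y).$$
The matrices $Z^\dagger X'$ and $(I-ZZ^\dagger)X'$ are independent, and the inverse Wishart mean gives $\mathbb E\|(Z^\dagger X')^+\|_2^2=1$. Hence $\mathbb E\|\Delta-\Delta X'Y\|_2^2=2t(\Delta)^2$. By normality and Markov's inequality, with overall probability at least $0.8$,
$$\|\Delta(I-\Pi)\|_2=\|(I-\Pi)\Delta\|_2\le\|\Delta-\Delta X'Y\|_2\le57\epsilon.\tag{12}$$
The unitary nearest to $V(I+\Delta\Pi)$ is then within $114\epsilon$ of $G$.

Finally, replace the exact answers by heterodyne estimates. Noise $\Xi$ in $\Delta X'$ adds at most $\|\Xi\|_2\|Y\|$ to (12), and the law of $\|Y\|$ does not depend on $G$. Noise in the other two batches also enters the estimates additively. Sufficiently bright pulses therefore give error $120\epsilon$ with probability at least $2/3$. ∎

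For constant $T$ and polynomial $E$, Theorem 3 gives $O(\sqrt{M\log M})$ coherent states. Small perturbations of the juntas of Ref. [1] attain this bound.

**Theorem 4.** *Fix $\eta\in(0,1)$. For all large $M$ there are $k=\Theta_\eta(\sqrt{M\log M})$ and a class $\mathcal C\subset U(M)$, whose members lie within Hilbert–Schmidt distance $o(1)$ of $k$-juntas, such that*

*(a) a learner with two training states and energy $O(M^3)$ learns $\mathcal C$ to error $\eta\sqrt k$ with probability at least $0.99$;*

*(b) no coherent learner with at most $k/2$ training states $(\sqrt k/2)$-learns $\mathcal C$.*

*Proof.* We hide a description of the junta in one column of a table, and hide the address of that column using Lemma 2.

*Construction.* Put $m=\lfloor M/7\rfloor$ and $\tau=m^{-1/20}$. Choose a prime $Q\in[m^{1/40},2m^{1/40}]$. Choose also a prime $p=\Theta(m^{2/3})$ such that Lemma 4(b) supplies $p^3$ pairs.

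The group $U(k)$ has an $\eta/2$-net in operator norm of size at most $(5/\eta)^{2k^2}$. Choose $k=\Theta_\eta(\sqrt{M\log M})$ so that the net can be labeled by $\mathbb F_Q^{\lfloor m/2\rfloor}$. Let $c(V)$ be the label of a net point nearest to $V$.

We use coset coding [19]. Fix an $\lfloor m/2\rfloor\times m$ matrix $L$ over $\mathbb F_Q$ such that every nontrivial combination of its rows has more than $m/10$ nonzero entries. A random matrix fails this condition with probability at most $Q^{m/2}2^mQ^{-9m/10}<1$. For every $c$, any $\lfloor m/10\rfloor$ coordinates of a uniform solution of $Lz=c$ are independent and uniform.

Draw $V\in U(k)$ from Haar measure and $\kappa\in\mathbb F_p^2$ uniformly. Draw $\vartheta$ as in (2), and encode it as $G_1$ using Lemmas 3 and 4(b).

Identify $\mathbb F_p$ with $p$ of the column indices of a table $z\in\mathbb F_Q^{m\times m}$. Draw $z$ uniformly subject to $Lz_{\cdot,\kappa_1}=c(V)$. Encode the phases $2\pi z_{ij}/Q$ as $G_2$, using Lemma 3 with the pairs $(x_{ij},y_{ij})=(e_j,e_i)$. The target is
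$$G=V\oplus G_1\oplus G_1\oplus G_2\oplus I.$$
By Lemma 3(a), $\|G-V\oplus I\|_2\le\tau$ with probability $1-o(1)$.

*The nonclassical learner.* The first use sends (1) through each copy of $G_1$. By Lemmas 1, 2 and 3(a), it finds $\kappa$ with probability $1-o(1)$, at energy $O(m^{1.1}\log m)$.

The second use sends a coherent state of energy $M^3$ into mode $\kappa_1$ of $G_2$. With probability $1-o(1)$, heterodyne detection gives every entry of that column within $M^{-3/2}\log M$. Lemma 3(a) then gives each phase $2\pi z_{i,\kappa_1}/Q$ within
$$O\left(\tau\sqrt{\log m}+M^{-0.4}\log^2M\right)=o(1/Q).$$
Rounding and applying $L$ yields $c(V)$, and hence an estimate with error at most $\eta\sqrt k/2+\tau\le\eta\sqrt k$.

Let $\mathcal C$ consist of the targets with $\|G-V\oplus I\|_2\le\tau$ on which this learner succeeds with probability at least $0.99$. Then (a) holds, and the random target lies in $\mathcal C$ with probability $1-o(1)$.

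*The coherent learner.* Consider an algorithm making at most $k/2$ queries. Replace $G_1$, and then $G_2$, by the simulators of Lemma 3(b). This changes the joint law of $V$ and the answers by $o(1)$. The simulators read at most $q=O(m^{0.61})$ entries of $\vartheta$ and $O(qm)$ entries of $z$.

Now replace all these entries by independent uniform values. For fixed $V$ and $\kappa$, the two experiments can be coupled until one of two events occurs:

- two distinct positions read in $\vartheta$ have the same value of $b+a\kappa$;
- more than $m/10$ entries of column $\kappa_1$ are read.

In the uniform experiment, the positions read are independent of $\kappa$. The first event has probability at most $q^2/p^2$. Only $O(q)$ columns can be read more than $m/10$ times, so the second has probability $O(q/p)$. Both probabilities are $o(1)$.

In the uniform experiment, the algorithm learns about $V$ only through its direct queries to that block. Let $P$ project onto the unqueried subspace of the junta modes, which has dimension at least $k/2$. Conditional Haar invariance shows that $\operatorname{tr}(P\hat G^\dagger GP)$ has mean zero and second moment at most 1. With probability $1-o(1)$, therefore,
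$$\|(\hat G-G)P\|_2^2\ge k-2\operatorname{Re}\operatorname{tr}(P\hat G^\dagger GP)>k/4 .$$
This event depends only on $V$ and the answers. It therefore also has probability $1-o(1)$ in the original experiment, even after conditioning on $G\in\mathcal C$. This proves (b). ∎

Taking $\eta<1/240$ shows that Theorem 3 is optimal up to a constant factor for every constant $T\ge2$ and every polynomial energy bound exceeding a constant multiple of $M^3$.

## VI. Discussion

The proposal in Ref. [1] concerns Gaussian training states, whereas (1) is not Gaussian. One additional use removes this difference, by gate teleportation [20,21]. Send halves of $M$ two-mode squeezed vacua, with $N$ photons per mode, through the circuit, and teleport the optical part of (1) through them. For Bell outcome $\beta$, the required correction is $D(G\beta)$. Heterodyning $U_G|\sqrt N\beta\rangle$ estimates $G\beta$.

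The result is $U_G|\Psi\rangle$ displaced by a random $\gamma$ with $\mathbb E\|\gamma\|^2=O(M/N)$. This displacement changes branch $u$ by at most $\|\gamma\|(1+2\|\alpha_u\|)$ in norm. The separations in Theorems 1, 2 and 4 thus persist when only Gaussian states enter the circuit. The costs are one more use, polynomially more energy, and an arbitrarily small constant loss in success probability. The processing in memory remains non-Gaussian.

Our results describe the worst case over classes of circuits. The classes were built for the proofs, and we do not claim an advantage for a generic interferometer. We assume lossless circuits and ideal operations, and the learner in Theorem 3 searches a large net.

It remains open whether one use suffices in Theorem 4, and whether the gap in Theorem 2 can be reached with far fewer than $M$ photons. For experiments, the main question is whether any gap growing with $M$ survives a constant rate of photon loss.
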